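\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\g}{\mathfrak{g}}

\title{Periodic control laws of arbitrary order\\ for bilinear quantum systems with discrete spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bilinear Schr\"odinger equation with discrete spectrum bounded from below, bounded coupling and one scalar control. Suppose that a resonant periodic law of amplitude $1/n$ exchanges two levels in the averaged dynamics. For every $m$ and all large $n$, we modify it into a periodic law with error at most $n^{-m}$ and almost the same amplitude, duration and $L^1$ norm. The new period is $O(\log n)$. If each level is coupled to finitely many others, the shape of the law can be taken independent of $n$. In finite dimension, the error can be made zero with a fixed period. For controls of amplitude $O(1/n)$ and duration $O(n)$, examples show that neither the superpolynomial rate nor the logarithmic period can be improved over the whole class of systems.
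\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

A particle that moves on a Riemannian manifold $\mathcal M$ under the action of a laser is modelled by a unit vector $\psi(t)$ of $L^2(\mathcal M,\mathbf C)$ solving
\begin{equation}\label{eq:blse}
\ii\frac{\partial\psi}{\partial t}=-\frac12\Delta\psi+V(x)\psi+u(t)W(x)\psi .
\end{equation}
The potential $V$ determines the energy levels $\lambda_l$ and the eigenstates $\phi_l$. The potential $W$ couples them, and the real function $u$ is the control. The usual way to move the system from $\phi_j$ to $\phi_k$ is to apply a weak periodic field of frequency $|\lambda_k-\lambda_j|$. We ask how accurate a weak periodic field can be.

\subsection{Quantum control}

Equation \eqref{eq:blse} is approximately controllable under mild spectral and coupling conditions \cite{BCCS,BCS}. Under suitable hypotheses, exact controllability is known in finite dimensional projections \cite{CS}, and locally in space dimension one \cite{BL}.

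The accuracy of periodic laws was studied by Boussa\"id, Caponigro and Chambrion \cite[Theorem 5]{BCC}. They take an $N$-level system and a function $u^*$ of period $2\pi/|\lambda_k-\lambda_j|$, and they apply $u^*/n$ during an explicit time $nT^*$, starting from $\phi_j$. Under non-resonance conditions, they bound the \emph{error} $1-|\langle\phi_k,\psi\rangle|$ by $C/n$, where $C$ depends on $N$. They reach infinite dimensional systems through Galerkin approximations, under a weak coupling hypothesis. Chambrion \cite{Cha} proved convergence directly in infinite dimension, with rate $1/n$ for the cosine and a bounded coupling. In a potential well with lower bounds on the couplings, Duca \cite{Duca} made the transfer exact by appending a non-periodic control. First order averaging, as in \cite{Cha,BFGY}, controls the state up to $O(1/n)$. The error is half the squared distance from $\psi$ to the circle $\{e^{\ii\theta}\phi_k\}$, so such estimates give at best an error $O(n^{-2})$.

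Higher order expansions describe the effect of a \emph{given} oscillating field \cite{Zeuch,RABS}, also for unbounded Hamiltonians \cite{BHLR}. The idea of designing the field so that these terms cancel goes back to average Hamiltonian theory \cite{HW}. It has been carried to all orders for composite pulses \cite{BHC} and for dynamically corrected gates \cite{KLV}; see \cite{CC,OAWC} for recent work on the design of effective Hamiltonians. The work closest in spirit to ours is \cite{RBC}, where leakage is cancelled order by order. The correcting Hamiltonians used there need not be among the available controls. In \eqref{eq:blse} there is only one real control, the drift cannot be switched off or reversed, and every correction may excite infinitely many levels. We know of no earlier periodic law of arbitrary order in this generality.

\subsection{Aim and content of the paper}

We assume that the spectrum is discrete and bounded from below, that the coupling is bounded, and that $u^*$ exchanges the two levels in the averaged dynamics (Definition \ref{def:select}). For every $m$ and all large $n$, we obtain the error bound $n^{-m}$ with a periodic control that is $L^1$-close to $u^*/n$. Its period is a multiple of the period of $u^*$ and is $O(\log n)$. We need no weak coupling, no controllability hypothesis, no growth or Diophantine condition on the spectrum, and no lower bound on the other couplings. When each level is coupled to finitely many others, one fixed shape suffices. In finite dimension, which is the setting of \cite[Theorem 5]{BCC}, the error can be made zero. Unlike those of \cite{BCC}, our constants are not explicit.

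These results are stated in Section \ref{sec:results} and proved in Section \ref{sec:design}. Section \ref{sec:limits} shows that they are sharp in the worst case over systems, among controls of amplitude $O(1/n)$ and duration $O(n)$. No prescribed superpolynomial rate is attainable for all systems, even with non-periodic controls. With a prescribed period bound $o(\log n)$, no exponent larger than $2$ is attainable for all systems. Section \ref{sec:rotor} deals with a planar molecule.

Several classical ideas enter the construction. Brackets are generated by commutators, as in the Chow--Rashevskii theorem, and errors are removed degree by degree, as in \cite{LS,BHC}. Frequencies are selected by convexification, as in \cite{BCCS,BCS}. The cut-off functions are iterated convolutions \cite[Section 1.3]{Hor}. The main new step is Proposition \ref{prop:bracket}. It realizes any bracket in the infinite dimensional system, up to an error exponentially small in the length of the pulse.

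\section{PERIODIC LAWS OF ARBITRARY ORDER}\label{sec:results}

\subsection{Abstract framework}

We write $\mathbf N=\{1,2,\dots\}$. In a separable complex Hilbert space $H$, of finite or infinite dimension, we study
\begin{equation}\label{eq:main}
\dot\psi=(A+u(t)B)\psi .
\end{equation}

\begin{assumption}\label{ass}
The operator $A$ is skew-adjoint, and $A\phi_l=-\ii\lambda_l\phi_l$ for a Hilbert basis $(\phi_l)$. The $\lambda_l$ are positive and non-decreasing, and finitely many of them lie below any given bound. The operator $B$ is skew-adjoint and bounded.
\end{assumption}

For real and locally integrable $u$, let $\Upsilon^u_t$ be the unitary propagator of \eqref{eq:main} from time $0$ to time $t$. Set $b_{lr}=\langle\phi_l,B\phi_r\rangle$. We call $B$ \emph{column-finite} if, for each $r$, only finitely many $b_{lr}$ are nonzero.

Let $u^*$ be real, locally integrable and $T$-periodic. Its \emph{averaged matrix} $M$ is the skew-Hermitian matrix with entries
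\[
M_{lr}=\frac{b_{lr}}T\int_0^Tu^*(t)e^{\ii(\lambda_l-\lambda_r)t}\dd t
\quad\text{if }(\lambda_l-\lambda_r)T\in2\pi\mathbf Z,
\qquad M_{lr}=0\quad\text{otherwise}.
\]

\begin{definition}\label{def:select}
Let $\lambda_j\ne\lambda_k$ and $T=2\pi/|\lambda_k-\lambda_j|$. The function $u^*$ \emph{selects} the transition $(j,k)$ if $\operatorname{span}(\phi_j,\phi_k)$ is invariant under $M$, $M_{jj}=M_{kk}$ and $M_{kj}\neq0$. We then set $T^*=\pi/(2|M_{kj}|)$, so that $e^{T^*M}\phi_j\in\mathbf C\phi_k$.
\end{definition}

This is the property that the non-resonance hypotheses of \cite{BCC,Cha} are designed to ensure, and $T^*$ is the time that appears there. The diagonal condition holds when $u^*$ has mean zero or $b_{jj}=b_{kk}$. For instance, $\cos((\lambda_k-\lambda_j)t)$ selects $(j,k)$ as soon as $b_{jk}\ne0$ and no other coupled pair containing $j$ or $k$ has the same gap.

\subsection{Averaging results}

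\begin{thm}\label{thm:main}
Let $(A,B)$ satisfy Assumption \ref{ass} and let $u^*$ be real, locally integrable and $T$-periodic. Let $\mathcal V$ be spanned by finitely many $\phi_l$ and invariant under $M$. For every $m\in\mathbf N$ and $\eta>0$ there exist $C,c>0$ with the following property. For every $\tau\in T\mathbf N$ with $\tau\ge C$, there is a real $\tau$-periodic function $v$ such that
\begin{equation}\label{eq:close}
\frac1\tau\int_0^\tau|v-u^*|\dd t\le\eta,\qquad
\|v\|_\infty\le\min(C,\|u^*\|_\infty+\eta),
\end{equation}
and, for all real $n\ge\tau$, all $t\in\tau\mathbf N$ and all unit vectors $\psi\in\mathcal V$,
\begin{equation}\label{eq:estimate}
\big\|\Upsilon^{v/n}_t\psi-e^{tA}e^{tM/n}\psi\big\|
\le C\,\frac tn\Big(\Big(\frac\tau n\Big)^m+e^{-c\tau}\Big).
\end{equation}
If $B$ is column-finite, the term $e^{-c\tau}$ can be omitted.
\end{thm}

\begin{thm}\label{thm:exact}
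Under the same hypotheses, assume that $\dim H<\infty$ and let $\eta>0$. There exist $\tau\in T\mathbf N$, a $\tau$-periodic $v$ satisfying \eqref{eq:close}, and $\tau$-periodic functions $v_n$, defined for all large real $n$, such that $\|v_n-v\|_\infty=O(1/n)$ and
\[
\Upsilon_t^{v_n/n}=e^{tA}e^{tM/n}\qquad\text{for all }t\in\tau\mathbf N .
\]
\end{thm}

The next statement is the announced improvement of \cite[Theorem 5]{BCC}.

\begin{corollary}\label{cor:transfer}
Let $(A,B)$ satisfy Assumption \ref{ass}, let $u^*$ select $(j,k)$, and let $m\in\mathbf N$ and $\eta>0$. There is a constant $C$ such that, for all large $n$, there exist a control $u_n$ of period $\tau_n\le C\log n$ and a time $T_n\in[nT^*,nT^*+\tau_n)$ with
\[
\|u_n-u^*/n\|_{L^1(0,T_n)}\le\eta,\qquad n\|u_n\|_\infty\le\min(C,\|u^*\|_\infty+\eta),
\]
and
\begin{equation}\label{eq:transfer}
1-|\langle\phi_k,\Upsilon^{u_n}_{T_n}\phi_j\rangle|\le n^{-m}.
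\end{equation}
If $B$ is column-finite, one can take $u_n=(T^*/T_n)v$, with $v$ and its period independent of $n$. If $\dim H<\infty$, one can instead make the left-hand side of \eqref{eq:transfer} zero, with $\tau_n$ independent of $n$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\mathcal V=\operatorname{span}(\phi_j,\phi_k)$, with $m+1$ and $\eta'=\eta/(2+2T^*)$. Let $\tau_n$ be the first multiple of $T$ above $(m+1)c^{-1}\log n$, or a fixed large multiple of $T$ if $B$ is column-finite. Let $T_n$ be the first multiple of $\tau_n$ that is at least $nT^*$. Set $n'=T_n/T^*$ and $u_n=v/n'$. Then \eqref{eq:estimate}, with $n'$ in place of $n$ and $t=T_n$, gives \eqref{eq:transfer} for large $n$. The $L^1$ distance to $u^*/n$ is at most $T^*\eta'+O(\tau_n/n)$. For the last assertion, use Theorem \ref{thm:exact} in the same way.
\end{proof}

\begin{remark}\label{rem:diag}
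Let $u^*$ be bounded. A diagonal argument with $\eta=1/m$ yields one sequence of periodic controls whose error decays faster than every power of $1/n$. Their amplitude is at most $(\|u^*\|_\infty+o(1))/n$, their duration is $(1+o(1))nT^*$, and their $L^1$ distance to $u^*/n$ tends to zero.
\end{remark}

\section{DESIGN OF THE CONTROL LAWS}\label{sec:design}

One period of $v$ will consist of a smoothly truncated approximation of $u^*$, followed by a few small correcting pulses.

\subsection{Dyson series and brackets}

Set $B(t)=e^{-tA}Be^{tA}$. For $u\in L^1(\mathbf R,\mathbf C)$, let $D_0(u)=I$ and define the strong integrals
\[
D_p(u)=\int_{t_1>\dots>t_p}u(t_1)\cdots u(t_p)\,B(t_1)\cdots B(t_p)\dd t_1\cdots\mathrm dt_p .
\]
The map $D_p$ is homogeneous of degree $p$ and Lipschitz on bounded subsets of $L^1$, and $\|D_p(u)\|\le(\|B\|\|u\|_1)^p/p!$. Set $U(u)=\sum_pD_p(u)$. If $u$ is real and supported in $[0,t]$, then $\Upsilon^u_t=e^{tA}U(u)$. We have
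\begin{equation}\label{eq:shift}
D_p(u(\cdot-s))=e^{-sA}D_p(u)e^{sA}.
\end{equation}
When the support of $w$ lies to the right of that of $u$, we call $u+w$ a \emph{concatenation}, and
\begin{equation}\label{eq:chen}
D_p(u+w)=\sum_{a=0}^pD_a(w)D_{p-a}(u).
\end{equation}

Let $Z_p(u)$ be the coefficient of $x^p$ in the formal series $\log\sum_ax^aD_a(u)$. Thus
\begin{equation}\label{eq:log}
Z_p=D_p+Q_p(D_1,\dots,D_{p-1}),
\end{equation}
where $Q_p$ is a linear combination of products whose indices add up to $p$. We shall use the Magnus formula in the following form \cite{Str}: $Z_p(u)$ is a real linear combination, over the permutations $\sigma$, of the integrals
\begin{equation}\label{eq:magnus}
\int_{t_1>\dots>t_p}u(t_1)\cdots u(t_p)\,[B(t_{\sigma(1)}),[\dots,B(t_{\sigma(p)})]\dots]\dd t_1\cdots\mathrm dt_p .
\end{equation}

For a bounded operator $X$ and $\mu\in\mathbf R$, the \emph{component} $X_\mu$ is obtained by keeping only the entries $(l,r)$ with $\lambda_l-\lambda_r=\mu$. It is the weak time average of $e^{-\ii\mu t}e^{-tA}Xe^{tA}$, so $\|X_\mu\|\le\|X\|$. Define the real vector spaces
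\[
\g_1=\operatorname{span}_{\mathbf R}\{zB_\mu+\bar zB_{-\mu}:z\in\mathbf C,\ \mu\in\mathbf R\},\qquad
\g_{p+1}=\operatorname{span}_{\mathbf R}[\g_1,\g_p],
\]
and let $\g_p^\Omega$ be the set of $X\in\g_p$ with $X_\mu=0$ for $|\mu|>\Omega$. These spaces are invariant under conjugation by $e^{tA}$. Each $X\in\g_p$ has finitely many nonzero components, so its orbit spans a finite dimensional subspace of $\g_p$. Averaging the orbit against $2\cos\mu t$ shows that $X_\mu+X_{-\mu}\in\g_p$.

Let $\pi_E$ be the orthogonal projection onto $\operatorname{span}\{\phi_r:\lambda_r\le E\}$, and set
\[
\Theta_{E,\Omega}X=\sum_{|\mu|\le\Omega}X_\mu\pi_E .
\]
By Assumption \ref{ass}, $\Theta_{E,\Omega}$ keeps finitely many entries of $X$. In particular, the space $\Theta_{E,\Omega}\,\g_p=\g_p^\Omega\pi_E$ has finite dimension.

\subsection{Almost band-limited pulses}

We write $\hat u(\mu)=\int u(t)e^{\ii\mu t}\dd t$. The integer $L\geq 1$ will measure the length of the pulses.

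\begin{definition}
The set $\mathcal S_L(R)$ consists of the real, compactly supported $u$ such that $\|u\|_1\le R$ and $\|u-g\|_1\le Re^{-L}$ for some $g\in L^1$ with $\operatorname{supp}\hat g\subset[-R,R]$. The set $\mathcal U_L(R,s)$ of \emph{pulses starting at $s$} consists of the $u\in\mathcal S_L(R)$ that are supported in $[s,s+RL]$ and satisfy $\|u\|_\infty\le R/L$.
\end{definition}

Concatenating a bounded number of pulses, with bounded coefficients and bounded pauses, gives a pulse with a larger $R$ that is still independent of $L$.

Set $\delta_L=0$ if $B$ is column-finite, and $\delta_L=e^{-L}$ otherwise. We write $X\approx Y$ for $\|X-Y\|\le C\delta_L$. In this section, \emph{constants do not depend on $L$, on starting times, or on the element chosen in a prescribed bounded class of controls or operators}.

Let $\beta_a=a^{-1}\mathbf 1_{[0,a]}$, and let $\gamma_L$ be the $L$-fold convolution of $\beta_1$. It is a probability density supported in $[0,L]$. Choose a Fej\'er kernel $f_0$ with $\|\beta_1-f_0*\beta_1\|_1\le1/e$, and let $\operatorname{supp}\hat f_0\subset[-\Omega_0,\Omega_0]$. Expanding $(\beta_1-f_0*\beta_1)^{*L}$ shows that
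\begin{equation}\label{eq:gamma}
\|\gamma_L-g\|_1\le e^{-L}\quad\text{for some $g\in L^1$ with }\operatorname{supp}\hat g\subset[-\Omega_0,\Omega_0].
\end{equation}
The same holds for the convolution of $\gamma_L$ with any probability density.

\begin{lemma}\label{lem:lie}
Given $p$, $E$ and $R$, there is $\Omega$ such that, for all $L$ and $u\in\mathcal S_L(R)$, one has $Z_p(u)\pi_E\approx X\pi_E$ for some $X\in\g_p^\Omega$.
\end{lemma}

\begin{proof}
We first find $\Omega$ such that $Z_p(u)\pi_E\approx\Theta_{E,\Omega}Z_p(u)$. If $B$ is column-finite, the range of $Z_p(u)\pi_E$ lies in the span of a finite set of $\phi_l$ that does not depend on $u$. Equality then holds for large $\Omega$.

Otherwise, take $\Omega=pR$ and let $g$ be as in the definition of $\mathcal S_L(R)$. In the entry $(l,r)$ of $D_a(g)$, use the variables $t=t_a$ and $s_i=t_i-t_a$. The integral in $t$ is
\[
\int_{\mathbf R}g(t+s_1)\cdots g(t+s_{a-1})\,g(t)\,e^{\ii(\lambda_l-\lambda_r)t}\dd t ,
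\]
which vanishes if $|\lambda_l-\lambda_r|>aR$. By \eqref{eq:log}, $Z_p(g)_\mu=0$ for $|\mu|>pR$. Since $Z_p(u)\approx Z_p(g)$, the claim follows.

It remains to prove that $\Theta_{E,\Omega}Z_p(u)\in\g_p^\Omega\pi_E$. Take the Bochner--Fej\'er kernels \cite{Bes} of the countable set $\{\lambda_l-\lambda_r\}$. They are nonnegative, even trigonometric polynomials $\sum_\mu c_q(\mu)e^{-\ii\mu t}$ of mean one, with $0\le c_q\le1$ and $c_q\to1$ pointwise on this set. The operator $\sum_\mu c_q(\mu)B_\mu\in\g_1$ is the time average of $B(t)$ against such a kernel, so its norm is at most $\|B\|$. It tends to $B$ on each $\phi_r$ by dominated convergence, and hence strongly.

Therefore each bracket $Y$ in \eqref{eq:magnus} is a strong limit of elements of $\g_p$. The map $\Theta_{E,\Omega}$ involves finitely many entries and $\g_p^\Omega\pi_E$ is closed, so $\Theta_{E,\Omega}Y\in\g_p^\Omega\pi_E$. We conclude by integrating.
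\end{proof}

Scaling a pulse cannot change the sign of a term of even degree. For this reason we shall filter frequencies with \emph{nonnegative} weights.

\begin{lemma}\label{lem:convex}
Let $F\subset(0,\infty)$ be finite. There exist $q\in\mathbf N$ and $\Lambda,c_0>0$ with the following property. For all intervals $I_1,\dots,I_q$ of length $\Lambda$ and all $z\in\mathbf C^F$ with $|z_\mu|\le c_0$, there are $s_r\in I_r$ and $a_r\ge0$ such that
\[
\sum_ra_r=1,\qquad\sum_ra_re^{\ii\mu s_r}=z_\mu\quad(\mu\in F).
\]
\end{lemma}

\begin{proof}
Let $\Gamma(s)=(e^{\ii\mu s})_{\mu\in F}$. A nonzero real linear form composed with $\Gamma$ is a nonzero trigonometric polynomial of mean zero, so it takes both signs. Hence $0$ is interior to the convex hull of $\Gamma(\mathbf R)$, and so to that of finitely many points $\Gamma(t_1),\dots,\Gamma(t_q)$. The hull still contains a fixed ball around $0$ when these points are slightly moved. By almost periodicity, if $\Lambda$ is large, every interval of length $\Lambda$ contains a time at which $\Gamma$ is close enough to $\Gamma(t_r)$.
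\end{proof}

\subsection{Generation of the brackets}

\begin{proposition}\label{prop:bracket}
Given $p\in\mathbf N$, $\Omega$ and $E$, there is $R$ with the following property. For all $L\ge R$, all $s\in\mathbf R$ and all $X\in\g_p^\Omega$ with $\|X\pi_E\|\le1$, there exists $u\in\mathcal U_L(R,s)$ such that
\[
D_a(u)\pi_E\approx0\quad(1\le a<p),\qquad D_p(u)\pi_E\approx X\pi_E .
\]
\end{proposition}

We first draw a consequence, which is also needed in the inductive proof of the proposition.

\begin{lemma}\label{lem:correct}
Assume that Proposition \ref{prop:bracket} holds for all $p\le m$. Given $G\in\g_1$, $E$ and $R$, there is $R'$ with the following property. To every $L\ge R'$, $s\in\mathbf R$ and $u\in\mathcal S_L(R)$ supported in $(-\infty,s]$, one can associate $w\in\mathcal U_L(R',s)$ such that
\[
D_a(u+w)\pi_E\approx\frac{G^a}{a!}\pi_E\qquad(1\le a\le m).
\]
Moreover, $L\|w\|_\infty\to0$ along every sequence of data for which $L\to\infty$ and $D_a(u)\to G^a/a!$ strongly for all $a\le m$.
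\end{lemma}

\begin{proof}
We use induction on $m$, with $w=0$ for $m=0$. Choose $\Omega$ with $G\in\g_1^\Omega$ and set $E'=E+m\Omega$. For $a\le m$, the range of $G^a\pi_E$ lies in that of $\pi_{E'}$. Let $w'$ be given by the statement for $m-1$ and $E'$, and set $u'=u+w'$.

In each monomial of $Q_m(D_1(u'),\dots,D_{m-1}(u'))\pi_E$, we can replace the factors $D_a(u')$ by $G^a/a!$, from right to left, at the cost of $O(\delta_L)$. Let $G^{(m)}$ be the coefficient of $x^m$ in $\log e^{xG}$. It equals $G$ if $m=1$ and $0$ otherwise. Comparing \eqref{eq:log} for $u'$ and for $e^{xG}$, we get
\[
\Big(D_m(u')-\frac{G^m}{m!}\Big)\pi_E\approx\big(Z_m(u')-G^{(m)}\big)\pi_E .
\]
By Lemma \ref{lem:lie}, $(Z_m(u')-G^{(m)})\pi_{E'}\approx X\pi_{E'}$ for some $X\in\g_m^{\Omega'}$, where $\Omega'$ is a constant. The number $\theta=\|X\pi_{E'}\|$ is bounded.

If $\theta=0$, set $w''=0$. Otherwise, apply Proposition \ref{prop:bracket} to $-X/\theta$ and $E'$, starting at the end of $w'$, and let $w''$ be $\theta^{1/m}$ times the resulting pulse. Expand $D_a(u'+w'')\pi_E$ by \eqref{eq:chen}, for $a\le m$. The terms containing $D_b(w'')$ with $1\le b<m$ are $O(\delta_L)$, by the choice of $E'$. The term with $b=a=m$ is $\approx-X\pi_E$. Hence $w=w'+w''$ has the required property.

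Along a sequence as in the statement, $\|w'\|_1\to0$ by induction. Thus $Z_m(u')\to G^{(m)}$ strongly. Since $\pi_{E'}$ has finite rank, $\theta\to0$, and so $L\|w''\|_\infty\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bracket}]
By \eqref{eq:shift} and the invariance of $\g_p^\Omega$ under conjugation, it is enough to treat $s=0$.

\emph{The case $p=1$.} The map $D_1$ is linear and $\g_1^\Omega\pi_E$ has finite dimension. It therefore suffices to treat one fixed $X=zB_\mu+\bar zB_{-\mu}$. Choose $\Omega_1\ge|\mu|+\Omega_0$. If $B$ is column-finite, take it so large that $B\pi_E=\Theta_{E,\Omega_1}B$. Let $\Xi$ be the finite set of nonzero numbers $\nu\pm\mu$, where $|\nu|\le\Omega_1$ and $B_\nu\pi_E\neq0$.

Let $\rho$ be the convolution of $\beta_L$, $\gamma_L$ and the $\beta_{2\pi/|\xi|}$ for $\xi\in\Xi$. Then $\hat\rho(0)=1$ and $\hat\rho=0$ on $\Xi$. By \eqref{eq:gamma}, $u(t)=2\rho(t)\Re(ze^{-\ii\mu t})$ is a pulse, and $D_1(u)\pi_E\approx\Theta_{E,\Omega_1}D_1(u)$. The right-hand side equals $X\pi_E$, because
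\[
D_1(u)_\nu=\big(z\hat\rho(\nu-\mu)+\bar z\hat\rho(\nu+\mu)\big)B_\nu .
\]

\emph{From $p$ to $p+1$.} Assume the proposition up to order $p$, for all $\Omega$ and $E$. Call a pulse $u$ a \emph{block} if $D_a(u)\pi_E\approx0$ for $1\le a\le p$, and call $D_{p+1}(u)\pi_E$ its \emph{value}. By \eqref{eq:chen}, a concatenation of blocks is a block, and the values add up to $O(\delta_L)$. Multiplying a block by $a^{1/(p+1)}$, with $a\ge0$, multiplies its value by $a$.

\emph{Step 1: approximate values.} Fix $X\in\g_{p+1}$ and $\varepsilon>0$. We claim that, for large $L$ and any starting time, there is a block whose value is within $\varepsilon$ of $X\pi_E$. By concatenation, we may assume that $X=[X',X'']$ with $X'\in\g_1^{\Omega_1}$ and $X''\in\g_p^{\Omega_1}$ for some $\Omega_1$.

Set $E'=E+(p+1)\Omega_1$. Lemma \ref{lem:correct}, with $u=0$, gives pulses whose series $\sum_ax^aD_a$ agree with $e^{\pm xX'}$ on the range of $\pi_{E'}$, up to degree $p$ and up to $O(\delta_L)$. The induction hypothesis does the same for $e^{\pm x^pX''}$. These pulses can start at any time, and their $L^1$ norms are uniformly bounded. Concatenate $4q$ of them according to the word
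\[
(e^{xX'})^q(e^{x^pX''})^q(e^{-xX'})^q(e^{-x^pX''})^q=I+q^2x^{p+1}[X',X'']+O(x^{p+2}).
\]
Expand the Dyson terms of the concatenation by \eqref{eq:chen}, up to degree $p+1$, and apply them to $\pi_E$. A product whose factors all have degree at most $p$ agrees with the corresponding product in the word up to $O(\delta_L)$, again by replacement from right to left. There remain $4q$ terms, each made of a single factor of degree $p+1$. Together they differ from their counterparts by at most $C_0q$, with $C_0$ independent of $q$. After multiplication by $q^{-2/(p+1)}$, the concatenation is a block whose value is within $C_0/q+O(\delta_L)$ of $X\pi_E$. Fixing $q>C_0/\varepsilon$ proves the claim.

\emph{Step 2: exact values.} The error in Step 1 may have components of frequency much larger than $\Omega$. We filter them out, and we absorb the rest of the error by convexity.

Write $\Theta=\Theta_{E,\Omega}$ and $\mathcal W=\g_{p+1}^\Omega\pi_E$. We may assume that $\mathcal W\ne\{0\}$. Choose finitely many $X^i\in\g^\Omega_{p+1}$ such that the convex hull of the $X^i\pi_E$ contains the ball of radius $2$ of $\mathcal W$. Apply Step 1 to each $X^i$, with $2\varepsilon\|\Theta\|\le1$, to get blocks $u^i$ starting at $0$. By \eqref{eq:log} and Lemma \ref{lem:lie},
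\[
D_{p+1}(u^i)\pi_E\approx Z_{p+1}(u^i)\pi_E\approx Y^i\pi_E,\qquad Y^i\in\g_{p+1}^{\Omega'} .
\]
Here $Y^i$ depends on $L$, but $\Omega'\ge\Omega$ does not. For large $L$, the point $\Theta Y^i\in\mathcal W$ is within distance $1$ of $X^i\pi_E$. Comparing support functions, we see that the convex hull of the $\Theta Y^i$ contains the unit ball of $\mathcal W$.

Let $F$ be the finite set of positive numbers $|\lambda_l-\lambda_r|\le\Omega'$ with $\lambda_r\le E$. Apply Lemma \ref{lem:convex} with $z_\mu=c_0$ for $\mu\le\Omega$ and $z_\mu=0$ for $\mu>\Omega$. Let the intervals $I_r$ follow any prescribed starting time, separated by the length of $u^i$. Then $\sum_ra_r^{1/(p+1)}u^i(\cdot-s_r)$ is a block. By \eqref{eq:shift}, its value is, up to $O(\delta_L)$,
\[
\sum_ra_re^{-s_rA}Y^ie^{s_rA}\pi_E=J\Theta Y^i .
\]
Here $J$ is the automorphism of $\mathcal W$ that fixes the component of frequency $0$ and multiplies the others by $c_0$. Every element of the unit ball of $\mathcal W$ is a combination of the $J\Theta Y^i$ with coefficients in $[0,\|J^{-1}\|]$. Scaling and concatenating the corresponding blocks completes the induction.
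\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Smoothing.} Take a Fej\'er mean of $u^*$ of high order. Give back their original values to the finitely many Fourier coefficients that occur in the entries $M_{lr}$ with $\phi_l,\phi_r\in\mathcal V$. This yields a real $T$-periodic trigonometric polynomial $\tilde u$ with
\[
\frac1T\int_0^T|\tilde u-u^*|\dd t\le\frac\eta3,\qquad\|\tilde u\|_\infty\le\|u^*\|_\infty+\frac\eta3 .
\]
Its averaged matrix $G$ belongs to $\g_1$. Fourier coefficients that vanish for $u^*$ also vanish for $\tilde u$, so $G=M$ on $\mathcal V$. Choose $E$ such that the range of $\pi_E$ contains $\mathcal V$.

\emph{Truncation.} For $h\ge L$, let $\chi=\beta_h*\gamma_L$ and $u=\chi\tilde u$. The probability density $\chi$ is supported in $[0,h+L]$, is at most $1/h$, and equals $1/h$ on $[L,h]$. Its total variation is at most $2/h$. By \eqref{eq:gamma}, $u\in\mathcal S_L(R)$ with $R$ \emph{independent of $h$}. Let $R'$ be given by Lemma \ref{lem:correct}, and set
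\[
L=\lfloor c\tau\rfloor,\qquad h=\tau-(R'+2)L .
\]
Then $\int_0^\tau|\chi-1/\tau|\le2(R'+3)c$ and $h/\tau\ge1-(R'+2)c$. Fix $c>0$ so small that $h\geq L$ and
\[
\frac1\tau\int_0^\tau|\tau u-\tilde u|\dd t\le\frac\eta3,\qquad\|\tau u\|_\infty\le\|\tilde u\|_\infty+\frac\eta3 .
\]

\emph{First order averaging.} We claim that $D_a(u)\to G^a/a!$ strongly as $\tau\to\infty$. Let
\[
\mathcal E(t)=\int_0^t\chi(s)\big(\tilde u(s)B(s)-G\big)\dd s .
\]
Each entry of $\tilde u(s)B(s)-G$ is a trigonometric polynomial of mean zero, and so has a bounded primitive. Integration by parts shows that each entry of $\mathcal E(t)$ is $O(1/h)$, uniformly in $t$. The entry $(l,r)$ is also at most $2\|\tilde u\|_\infty|b_{lr}|$ in modulus, and $\|\mathcal E(t)\|$ is bounded. Hence $\sup_t\|\mathcal E(t)\psi\|\to0$ for every $\psi\in H$.

Set $\vartheta(t)=\int_0^t\chi$. We show by induction on $a$ that $D_a(u\mathbf 1_{[0,t]})\psi-\vartheta(t)^aG^a\psi/a!\to0$ uniformly in $t$. Indeed, the statement for $a$ gives
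\[
D_{a+1}(u\mathbf 1_{[0,t]})\psi=\frac{\vartheta(t)^{a+1}G^{a+1}\psi}{(a+1)!}
+\frac1{a!}\int_0^t\vartheta(s)^a\dot{\mathcal E}(s)G^a\psi\dd s+o(1),
\]
and the last integral has norm at most $2\sup_s\|\mathcal E(s)G^a\psi\|$. This proves the claim.

\emph{Correction.} Lemma \ref{lem:correct} gives $w\in\mathcal U_L(R',h+L)$, supported in $[h+L,\tau-L]$, with $\tau\|w\|_\infty\to0$ as $\tau\to\infty$. Let $v$ be the $\tau$-periodic function that equals $\tau(u+w)$ on $[0,\tau)$. It satisfies \eqref{eq:close} for large $\tau$. Since
\[
\Upsilon^{v/n}_\tau=e^{\tau A}\sum_{a\ge0}\Big(\frac\tau n\Big)^aD_a(u+w),
\]
we have, for $n\ge\tau$,
\[
\big\|\big(\Upsilon_\tau^{v/n}-e^{\tau A}e^{\tau G/n}\big)\pi_E\big\|
\le C\Big(\frac\tau n\,\delta_L+\Big(\frac\tau n\Big)^{m+1}\Big).
\]
The unitary operator $e^{\tau A}e^{\tau G/n}$ preserves $\mathcal V$. Its two factors commute because $\tau\in T\mathbf N$. A telescoping sum over the $t/\tau$ periods now gives \eqref{eq:estimate}, as $\delta_L\le e^{1-c\tau}$. If $B$ is column-finite, then $\delta_L=0$. \qed

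\subsection{Proof of Theorem \ref{thm:exact}}

Here $B$ is column-finite, and we take $E$ so large that $\pi_E=I$. The space $\g=\sum_p\g_p$ is a Lie algebra that contains $M$ and all the $B(t)$. When $\|u\|_1$ is small, $\log U(u)=\sum_pZ_p(u)$ belongs to $\g$. The case $\g=\{0\}$ is trivial.

Choose a basis $(X^i)$ of $\g$ with $X^i\in\g_{d_i}$, and let $d=\max d_i$. Proposition \ref{prop:bracket}, with one fixed $L$, gives bounded functions $w_i^\pm$, supported in consecutive subintervals of some $[0,L_0]$, such that
\[
U(xw_i^\pm)=I\pm x^{d_i}X^i+O(x^{d_i+1}).
\]
For $y=\sum_iy_iX^i\in\g$, set $w_y=\sum_i|y_i|^{1/d_i}w_i^{\operatorname{sgn}y_i}$. The map $\Phi(y)=\log U(w_y)$ is continuous near $0$, takes values in $\g$, and satisfies $\Phi(y)=y+o(\|y\|)$. For small $Y\in\g$, the map $y\mapsto y-\Phi(y)+Y$ sends the closed ball of radius $2\|Y\|$ into itself. By Brouwer's theorem, $e^Y=U(w_y)$ for some $y$ in this ball, and then $\|w_y\|_\infty\le C\|Y\|^{1/d}$.

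Apply Theorem \ref{thm:main} with $\mathcal V=H$ and $m=2d$. Take $\tau$ so large that the function $v$ constructed above vanishes on $(\tau-L_0,\tau)$. By the Baker--Campbell--Hausdorff formula and \eqref{eq:estimate}, for large $n$,
\[
e^{\tau M/n}\,U(v\mathbf 1_{[0,\tau]}/n)^{-1}=e^{Y_n},\qquad Y_n\in\g,\quad\|Y_n\|=O(n^{-2d}).
\]
Let $s=\tau-L_0$, and choose $w_y$ as above for $Y=e^{sA}Y_ne^{-sA}\in\g$. Let $v_n$ be $\tau$-periodic and equal to $v+nw_y(\cdot-s)$ on $[0,\tau)$. Then $\|v_n-v\|_\infty=O(1/n)$. By \eqref{eq:shift} and \eqref{eq:chen}, $\Upsilon_\tau^{v_n/n}=e^{\tau A}e^{\tau M/n}$. Taking powers completes the proof. \qed

\section{LIMITS ON THE ACCURACY}\label{sec:limits}

\subsection{Lower bounds}

We call $(A,B)$ a \emph{test pair} if it satisfies Assumption \ref{ass} and the following conditions:
\begin{itemize}
\item $\lambda_1=1$, $\lambda_2=2$ and $b_{12}\neq0$;
\item $b_{lr}=0$ whenever $\lambda_l-\lambda_r\in\mathbf Z$ and $\{l,r\}\neq\{1,2\}$;
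\item $AB$ is everywhere defined and bounded.
\end{itemize}
Such a pair is weakly-coupled in the sense of \cite{BCC}, and its Galerkin approximations satisfy the spectral hypothesis of \cite[Theorem 5]{BCC}. The function $\cos t$ selects $(1,2)$, so Corollary \ref{cor:transfer} applies.

Let $\mathcal C(K,n)$ be the set of pairs $(u,t_f)$ with $\|u\|_\infty\le K/n$ and $0\le t_f\le Kn$. For large $K$, it contains the controls and times of Corollary \ref{cor:transfer}. Write
\[
\operatorname{err}(u,t_f)=1-|\langle\phi_2,\Upsilon^u_{t_f}\phi_1\rangle| .
\]

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every sequence $m_n\to\infty$ there is a test pair such that, for every $K$ and all large integers $n$,
\[
\operatorname{err}(u,t_f)\ge n^{-m_n}\qquad\text{for all }(u,t_f)\in\mathcal C(K,n).
\]
\item[(b)] For every positive sequence $\sigma_n=o(\log n)$ there is a test pair such that, for every $K$, every $\varepsilon>0$ and all large integers $n$,
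\[
\operatorname{err}(u,t_f)\ge n^{-2-\varepsilon}
\]
for all $(u,t_f)\in\mathcal C(K,n)$ such that $u$ is periodic with period at most $\sigma_n$.
\end{enumerate}
\end{thm}

Part (a) shows that the decay in Remark \ref{rem:diag} cannot be replaced by any specific superpolynomial rate valid for all systems. Part (b) shows that the period $O(\log n)$ cannot be replaced by any prescribed $o(\log n)$ when $m>2$.

\subsection{A family of systems}

We start from $\phi_1$ and $\phi_2$, with $b_{12}=b_{21}=-\ii$, and attach chains to $\phi_1$. A \emph{chain} with parameters $\kappa\in(0,1]$ and $\mu=(\mu_1,\dots,\mu_p)$ consists of $p$ new basis vectors $e_1,\dots,e_p$, with energies $1+\mu_1,\dots,1+\mu_p$. Set $e_0=\phi_1$ and $\mu_0=0$. The two entries of $B$ that link $e_{a-1}$ and $e_a$ equal $-\ii\kappa$, and there are no other couplings. We always choose $\mu_a-\mu_{a-1}\notin\mathbf Z$. We shall ensure that $\|B\|\le2$.

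Fix an integer $K\ge2$ and $(u,t_f)\in\mathcal C(K,n)$. The constants below may depend on $K$ and $p$. They depend neither on the control nor on the other chains. We may assume that $\operatorname{err}(u,t_f)\le1/2$.

Let $y(t)=e^{-tA}\Upsilon_t^u\phi_1$ and $\alpha=\langle\phi_1,y\rangle$. Then $\alpha(0)=1$, $|\alpha|\le1$ and $|\dot\alpha|\le2K/n$. Along a chain, the coordinates $y_a=\langle e_a,y\rangle$, $1\leq a\leq p$, vanish at time $0$ and solve
\[
\dot y_a=-\ii\kappa u\big(e^{\ii(\mu_a-\mu_{a-1})t}y_{a-1}+e^{\ii(\mu_a-\mu_{a+1})t}y_{a+1}\big),
\]
where $y_0=\alpha$ and the last term is absent for $a=p$. Since $\int_0^{t_f}|u|\le K^2$, induction on $a$ gives $|y_b|\le(2\kappa K^2)^a$ on $[0,t_f]$ for all $b\ge a$. Integrating the equations one after the other, we obtain
\begin{equation}\label{eq:chain}
y_p(t_f)=(-\ii\kappa)^pI_p(\mu)+O(\kappa^{p+2}),
\end{equation}
where
\[
I_p(\mu)=\int_{0<t_1<\dots<t_p<t_f}\alpha(t_1)\prod_{a=1}^pu(t_a)e^{\ii(\mu_a-\mu_{a-1})t_a}\dd t_1\cdots\mathrm dt_p .
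\]
There is no remainder when $p=1$. For this fixed $\alpha$, the function $I_p$ is bounded on $\mathbf R^p$ and has Lipschitz constant $O(n)$. The equation for the coordinate along $\phi_2$ gives
\begin{equation}\label{eq:half}
|I_1(1)|\ge1/2 .
\end{equation}
Finally, $\operatorname{err}(u,t_f)$ is at least half the total population of the chains at time $t_f$.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

The idea is that a control which drives the transition also drives some multiphoton process through energies above $K$, of an order that depends only on $K$.

Let $\mathcal K$ be the set of real $f\in L^\infty(\mathbf R)$ with $\|f\|_\infty\le K$ and $|\int_0^{2\pi}f(t)e^{\ii t}\dd t|\ge1/(3K)$. For $\theta=\theta_1\otimes\dots\otimes\theta_p$ with $\theta_a\in C_c^\infty(K,\infty)$, set
\[
J_\theta(f)=\int_{t_1<\dots<t_p}f(t_1)\cdots f(t_p)\,\hat\theta_p(t_p)\prod_{a<p}\hat\theta_a(t_a-t_{a+1})\dd t_1\cdots\mathrm dt_p .
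\]

\begin{lemma}\label{lem:compact}
There are $c_K>0$ and a finite set $\mathcal T$ of such tensors, of various lengths $p$, such that $\max_{\theta\in\mathcal T}|J_\theta(f)|\ge c_K$ for all $f\in\mathcal K$.
\end{lemma}

\begin{proof}
The set $\mathcal K$ is weak-$*$ compact. The kernel of $J_\theta$ lies in $L^1(\mathbf R^p)$, where sums of tensor products are dense, so $J_\theta$ is weak-$*$ continuous on $\mathcal K$. It is thus enough to show that no $f\in\mathcal K$ annihilates every $J_\theta$.

Suppose that $f$ does. Since $f$ is real, the case $p=1$ gives $\operatorname{supp}\hat f\subset[-K,K]$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems, a bounded function with this property extends to an entire function satisfying $|f(z)|\le\|f\|_\infty e^{K|\Im z|}$. In particular, $f$ may be taken continuous.

Fix a nonzero, nonnegative $\theta_0\in C_c^\infty(K,\infty)$ and take $\theta_a=\theta_0(\cdot/\Lambda)$ for $a<p$. As $\Lambda\to\infty$, dominated convergence gives
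\[
J_\theta(f)\longrightarrow\zeta^{p-1}\int_{\mathbf R}f^p\,\hat\theta_p\dd t,\qquad
\zeta=\int_{-\infty}^0\hat\theta_0(s)\dd s=\int\frac{\theta_0(\mu)}{\ii\mu}\dd\mu\ne0 .
\]
So the Fourier transform of $f^p$ is also supported in $[-K,K]$, for every $p$. The bound above, applied to $f^p$, gives $|f(z)|\le\|f\|_\infty e^{K|\Im z|/p}$. Letting $p\to\infty$, we see that $f$ is a bounded entire function, hence a constant. But $\mathcal K$ contains no constant.
\end{proof}

Cover $[0,t_f]$ by at most $Kn$ consecutive intervals $[t_0,t_0+2\pi]$. By \eqref{eq:half}, one of them contributes at least $1/(2Kn)$ in modulus to $I_1(1)$. For this interval, set $f=n\,(u\mathbf 1_{[0,t_f]})(t_0+\cdot)$. Since $\dot\alpha=O(1/n)$, for large $n$ we have
\[
|\alpha(t_0)|\,\Big|\int_0^{2\pi}f(t)e^{\ii t}\dd t\Big|\ge\frac1{3K}.
\]
Thus $f\in\mathcal K$ and $|\alpha(t_0)|\ge1/(6\pi K^2)$. The kernels of the $J_\theta$ decrease rapidly, so for $\theta\in\mathcal T$,
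\[
\int\theta(\mu)e^{-\ii\mu_pt_0}I_p(\mu)\dd\mu=n^{-p}\big(\alpha(t_0)J_\theta(f)+O(1/n)\big).
\]
Let $P$ be the largest length that occurs in $\mathcal T$. By Lemma \ref{lem:compact}, $|I_p|\ge c'n^{-P}$ at some point of the support of some $\theta\in\mathcal T$, with $c'>0$ depending only on $K$.

Choose an $n^{-P-2}$-net in each of these supports, made of points with $\mu_a-\mu_{a-1}\notin\mathbf Z$. The nets do not depend on the control and have $O(n^{P(P+2)})$ points in all. Let $\mathcal F(K,n)$ be the family with one chain for each point, all with $\kappa=n^{-Q}$, where $Q=P(P+2)+3$. By the Lipschitz bound, $|I_p(\mu)|\ge c'n^{-P}/2$ for one of these chains when $n$ is large. If the system contains $\mathcal F(K,n)$ and $n$ exceeds a threshold depending only on $K$, then \eqref{eq:chain} gives
\begin{equation}\label{eq:lowa}
\operatorname{err}(u,t_f)\ge n^{-r_K},\qquad r_K=2P(Q+1)+3 .
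\end{equation}
The contributions of $\mathcal F(K,n)$ to $B$ and to $AB$ have norm $O(n^{-3})$.

Choose integers $2\le n_2<n_3<\cdots$ so that the following hold for all $n\ge n_K$: the above threshold is passed, these two norms are at most $n^{-2}$, and $m_n\ge r_K$. Attach $\mathcal F(K,n)$ for all $K\ge2$ and $n_K\le n<n_{K+1}$. Then $\|B\|\le2$ and $AB$ is bounded. Each $K$ contributes finitely many levels, all above $K+1$, so we have a test pair. Given $K_0$, every large $n$ lies in some $[n_K,n_{K+1})$ with $K\ge K_0$. Then $\mathcal C(K_0,n)\subset\mathcal C(K,n)$, and \eqref{eq:lowa} proves (a). \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

Replacing the period $\tau$ of $u$ by a multiple, we may assume that $1\le\tau\le\sigma_n+2$. Set $\epsilon=1/(2K)$. We first prove that
\begin{equation}\label{eq:L2}
\int_K^{K+1}|I_1(\mu)|^2\dd\mu\ge n^{-2-\epsilon-o(1)},
\end{equation}
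where the $o(1)$ depends only on $K$ and $(\sigma_n)$.

The entire function $\Psi(z)=n\int_0^\tau u(t)e^{\ii zt}\dd t$ satisfies $|\Psi(z)|\le K\tau e^{\tau|z|}$. Split $I_1(1)$ into periods and freeze $\alpha$ on each of them. By \eqref{eq:half}, this gives $1/2\le K|\Psi(1)|/\tau+O(\tau/n)$. Hence $|\Psi(1)|\ge\tau/(3K)$ for large $n$.

Consider the disc $|z|<K+1$ slit along $\Sigma=[K+\frac13,K+\frac23]$, and let $\varpi>0$ be the harmonic measure of $\Sigma$ at the point $1$. The two-constants theorem, that is, the maximum principle for $\log|\Psi|$, gives
\[
|\Psi(1)|\le\big(\max_\Sigma|\Psi|\big)^{\varpi}\big(K\tau e^{(K+1)\tau}\big)^{1-\varpi}.
\]
So there is $\mu_*\in\Sigma$ with $|\Psi(\mu_*)|\ge e^{-C\tau}\geq n^{-o(1)}$.

Fix $\theta\in C_c^\infty(-1,1)$ with $\int\theta=1$. Set $\rho(t)=e^{\ii\mu_*t}\hat\theta(n^{-\epsilon}t)$ and
\[
S=\int_0^{t_f}u(t)\alpha(t)\big(\rho(t)-\rho(t+\tau)\big)\dd t
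=\int I_1(\mu)(1-e^{\ii\mu\tau})\,n^\epsilon\theta\big(n^\epsilon(\mu-\mu_*)\big)\dd\mu .
\]
By the Cauchy--Schwarz inequality, $|S|\le Cn^{\epsilon/2}\|I_1\|_{L^2(K,K+1)}$ for large $n$.

On the other hand, \eqref{eq:half} forces $t_f\ge n/(2K)$. Hence $|\alpha(t)\mathbf 1_{[0,t_f]}(t)-1|\le2Kt/n$ for all $t\ge0$. Using this bound and then the periodicity of $u$, we get
\begin{align*}
S&=\int_0^\infty u(t)\big(\rho(t)-\rho(t+\tau)\big)\dd t+O(n^{2\epsilon-2})
=\int_0^\tau u\rho\dd t+O(n^{2\epsilon-2})\\
&=\frac1n\big(\Psi(\mu_*)+O(\tau^2n^{-\epsilon})+O(n^{2\epsilon-1})\big).
\end{align*}
Thus $|S|\ge n^{-1-o(1)}$, and \eqref{eq:L2} follows.

For each $K\ge2$, attach $N_K$ chains of length one. Take $\kappa^2=4^{-K}/N_K$, and let $\mu$ run over the midpoints of $N_K$ equal subintervals of $[K,K+1]$. Whatever the integers $N_K$, this is a test pair with $\|B\|\le2$. By \eqref{eq:chain} and the Lipschitz bound on $I_1$,
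\[
\operatorname{err}(u,t_f)\ge\frac{4^{-K}}2\Big(\int_K^{K+1}|I_1|^2\dd\mu-O(n/N_K)\Big).
\]
By \eqref{eq:L2}, there is $n_K$, depending only on $K$ and $(\sigma_n)$, such that this is at least $n^{-2-1/K}$ whenever $n\ge n_K$ and $N_K\ge n^4$. Take $(n_K)$ increasing and set $N_K=n_{K+1}^4$. We conclude as in (a), using for each $n$ the index $K$ with $n_K\le n<n_{K+1}$. \qed

\section{ROTATION OF A PLANAR MOLECULE}\label{sec:rotor}

\subsection{Presentation of the model}

We return to the example of \cite{BCC},
\[
\ii\frac{\partial\psi}{\partial t}=-\frac{\partial^2\psi}{\partial\theta^2}+u(t)\cos(\theta)\,\psi,\qquad\theta\in\mathbf R/2\pi\mathbf Z .
\]
Odd and even functions evolve separately. In the sine and cosine bases, $B$ is tridiagonal with zero diagonal. It is therefore column-finite, and Corollary \ref{cor:transfer} provides shapes that do not depend on $n$.

\subsection{Odd states}

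Here $\lambda_l=l^2$ and $b_{l,l+1}=-\ii/2$. The gap between levels $2$ and $3$ is not a multiple of $3$. So every $2\pi/3$-periodic $u^*$ with nonzero first harmonic selects $(1,2)$. The $L^1$ norm of $u^*/n$ on $[0,nT^*]$ tends to $\pi$ divided by the efficiency
\[
\Big|\int_0^Tu^*(t)e^{3\ii t}\dd t\Big|\Big/\int_0^T|u^*(t)|\dd t
\]
of \cite{BCC}. For $u^*(t)=\cos^{2r+1}(3t)$, the efficiency tends to $1$ as $r\to\infty$. Hence, for every $m$ and $\eta$, the multiples of one fixed periodic function achieve the transfer, for large $n$, in time $O(n)$ with error at most $n^{-m}$ and $L^1$ norm at most $\pi+\eta$.

The constant $\pi$ cannot be lowered. Indeed, $\alpha=\langle\phi_1,e^{-tA}\psi\rangle$ satisfies $|\dot\alpha|\le\frac12|u|\sqrt{1-|\alpha|^2}$, so that $\int_0^t|u|\ge2\arccos|\alpha(t)|$.

\subsection{Even states}

After a shift of the energies, $\lambda_l=(l-1)^2+1$. The consecutive gaps $1,3,5,\dots$ are all multiples of the first one, so the spectral hypothesis of \cite[Theorem 5]{BCC} fails for the transition $(1,2)$. However, the gaps are distinct, and $\cos((2j-1)t)$ selects $(j,j+1)$ for every $j$. Each of these transitions therefore admits, for every $m$, a fixed periodic shape with error at most $n^{-m}$ for large $n$.

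\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

Under Assumption \ref{ass}, a periodic law that selects a transition at first order can be corrected to any order. The correction keeps the law periodic and has an arbitrarily small relative cost in amplitude, time and $L^1$ norm. The price is a longer period, which is bounded for column-finite couplings and $O(\log n)$ in general. For controls of amplitude $O(1/n)$ and duration $O(n)$, both this period and the superpolynomial rate are optimal over the whole class of systems.

\subsection{Future works}

We have not estimated how the constants grow with $m$, and the corrections need not preserve the sign of a positive $u^*$. Unbounded couplings are not treated. The systems of Section \ref{sec:limits} have very dense spectra. It would be interesting to know whether a fixed shape of any given order exists for every bounded $B$ when the spectrum is sparse, for instance when $\sum_l1/\lambda_l<\infty$.

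\end{document}
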